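\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Learning the Maximal Robust Invariant Set\\with Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{
\begin{abstract}
Safe and robust reinforcement learning (RL) fits two critics against an adversary: a safety critic, which identifies the maximal robust invariant set, and a performance critic. Both are parameterized in the hope that the number of samples will depend on the size of the critic and not on the number of states. We determine when this hope is justified in finite deterministic constrained zero-sum Markov games, assuming only that the optimal critic is a linear combination of $d$ known features. The two critics behave in opposite ways. With $K$ joint actions, the safety critic can be recovered exactly, at every state, from fewer than $\binom{d+K+1}{K+1}$ simulator transitions. The bound is independent of the number of states and of the discount factor, so it covers the discount factors at which the critic certifies persistent safety against every adversary. The algorithm, called safety level iteration, processes safety values in increasing order and uses a linear dependence test on polynomials to skip almost all transitions. For binary constraint functions, a variant recovers finite-horizon safe sets under inverse polynomial approximation error. We prove that the exponent must grow linearly with $K$. In contrast, the performance critic requires $2^{\Omega(d)}$ transitions in the same model, with two controls, two disturbances and no noise. The safety critic is exponentially hard too if the simulator can only be reset to visited states.
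\end{abstract}
}

\maketitle

\section{Introduction}

\IEEEPARstart{R}{einforcement} learning (RL) is increasingly used to control physical systems, where a policy must respect state constraints at every step in spite of disturbances. Li et al. model this problem as a constrained zero-sum Markov game and ask for \emph{dual robustness}: one policy should withstand attacks on safety as well as attacks on performance \cite{li2023}. Their convergence theorem is tabular and uses every transition of the game. For large systems they replace the tables by a parameterized safety critic and a parameterized performance critic. This step rests on the expectation that a critic with few parameters can be learned from few transitions. We ask whether that expectation is correct.

In safe RL, the set of states from which persistent safety is possible is commonly described by Hamilton-Jacobi reachability \cite{mitchell2005}, whose grid methods scale with the number of states. Fisac et al. introduce a discounted safety Bellman operator so that this set can be learned with function approximation \cite{fisac2019}. Yu et al. use the learned critic as a constraint on the task policy \cite{yu2022}. Hsu et al. \cite{hsu2023} and Li et al. \cite{li2023} train it against a safety adversary. Other neural methods propagate values backward from the boundary condition \cite{bansal2021,feng2026}. These methods work well in experiments, but they come without a bound on the number of transitions needed. Hashimoto et al. obtain guarantees for probabilistic invariant sets under the strong assumption that the whole transition kernel is linear in known features \cite{hashimoto2026}.

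In robust RL, a protagonist and an adversary are trained on opposite rewards \cite{pinto2017}. Polynomial sample bounds are known for such games when the transitions are linear \cite{xie2020}, or when the critic class is closed under Bellman backups and has low Bellman eluder dimension \cite{jin2022}. Both conditions ask for much more than a critic that can represent the answer.

The minimal assumption, that the optimal critic is linear in $d$ known features, is called realizability. It has been studied mainly without an adversary. Wen and Van Roy show that it suffices in deterministic systems with a finite horizon \cite{wen2017}. The TensorPlan algorithm of Weisz et al. plans with a number of queries polynomial in $d$ and the horizon when the number of actions is fixed \cite{weisz2021tp,weisz2022}. Exponential lower bounds hold when the number of actions grows with $d$ \cite{weisz2021exp,weisz2021tp,weisz2022}.

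However, these results do not identify a robust invariant set, for two reasons. First, they confirm an optimistic guess by a rollout. In a game, a rollout tests only one of exponentially many disturbance sequences. Second, their cost grows with the horizon. An adversary may need as many steps as there are states to force a violation, so a bound that is polynomial in the horizon can be as large as the tabular one.

This paper overcomes both obstacles for the safety critic, and proves that the first cannot be overcome for the performance critic. Write $K$ for the number of joint actions. The contributions are as follows.
\begin{itemize}
\item We propose safety level iteration. Under realizability alone, it recovers the optimal safety value function exactly from fewer than $\binom{d+K+1}{K+1}$ transitions, for any number of states and any discount factor (Theorem \ref{thm:main}). To our knowledge, this is the first bound polynomial in $d$ for learning the maximal robust invariant set under this assumption. For goal-reaching tasks, the algorithm solves the whole dually robust problem (Theorem \ref{thm:dual}).
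\item For binary constraint functions, we show that realizability up to an inverse polynomial error suffices to recover the $T$-step robust safe set exactly. The number of transitions is logarithmic in $T$ (Theorem \ref{thm:approx}).
\item We prove that a general performance critic needs $2^{\Omega(d)}$ transitions with two actions per player (Theorem \ref{thm:perf}), where the safety critic needs $O(d^5)$. We also prove that resets to arbitrary states are necessary for the safety result (Theorem \ref{thm:local}), and that its exponent is optimal up to a constant factor (Theorem \ref{thm:tight}).
\end{itemize}

Several ingredients come from earlier work. Multiplying Bellman residuals to obtain a linear condition is the idea of TensorPlan \cite{weisz2021tp}. Skipping a query whose answer is implied by linear dependence is standard \cite{li2011,wen2017}. Processing values in increasing order is Dijkstra's method, which is known to extend to games with a given transition graph \cite{knuth1977,khachiyan2008}. The new step is to run this order when the graph is unknown. Our lower bounds follow the plan of \cite{weisz2021exp,weisz2022}, in which almost all instances share each transition while the informative signal shrinks geometrically. The new step there is to achieve this with two actions per player and a number of features linear in the exponent.

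\section{Background}

Following \cite{li2023}, a constrained zero-sum Markov game is a tuple $(\X,\U,\A,f,r,h,\gamma)$. The sets of states $\X$, controls $\U$ and disturbances $\A$ are finite. We call $z=(x,u,a)$ a \emph{triple} at $x$, and write $\Z$ for the set of triples. The dynamics $f:\Z\to\X$ is deterministic, $r:\Z\to\mathbb{R}$ is the reward, and $\gamma\in(0,1)$ is the discount factor. The constraint is $h(x)\geq0$. We write $h(z)=h(x)$ and $K=|\U||\A|$. A \emph{row} of $x$ is a set $\{(x,u,a):a\in\A\}$ with $u$ fixed.

\subsection{Safe RL}

Let $D_0=\{z:h(z)<0\}$, and for $t\geq1$ let
\begin{equation}
\label{eq:D}
D_t=D_0\cup\{z:\text{every row of }f(z)\text{ meets }D_{t-1}\}.
\end{equation}
These sets increase with $t$. The set $D_t$ consists of the triples from which the adversary can force a violation within $t$ steps. Let $\tau(z)$ be the least $t$ with $z\in D_t$, or $\infty$ if there is none. The admissible controls and the maximal robust invariant set are
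\begin{align*}
U_{\rm s}^*(x)&=\{u:\tau(x,u,a)=\infty\text{ for all }a\},\\
S_{\rm r}^*&=\{x:U_{\rm s}^*(x)\neq\varnothing\}.
\end{align*}
A policy is persistently safe against every adversary exactly when it starts in $S_{\rm r}^*$ and uses only admissible controls.

\subsection{Robust RL}

On the triples with admissible controls, the optimal performance critic $Q^*$ is the unique solution of
\begin{equation}
\label{eq:perf}
\begin{aligned}
Q^*(z)&=r(z)+\gamma V^*(f(z)),\\
V^*(x)&=\max_{u\in U_{\rm s}^*(x)}\min_{a\in\A}Q^*(x,u,a).
\end{aligned}
\end{equation}
This is the Bellman equation of the optimal induced game in \cite{li2023}, where the disturbance may depend on the current control. For simultaneous moves, $V^*(x)$ is instead the mixed value of the matrix $Q^*(x,\cdot,\cdot)$. Our lower bound for $Q^*$ holds under both conventions.

\section{Safety Level Iteration for Constrained Zero-sum Markov Games}

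In this section we prove the main result. We first recall how the safety critic determines $S_{\rm r}^*$, then state the learning problem, and then give the algorithm.

\subsection{Safety Value Function}

\begin{definition}[optimal safety value function \cite{fisac2019,li2023}]
Given $\gamma_h\in(0,1)$, the function $Q_h^*$ is the unique solution of
\begin{equation}
\label{eq:safe}
\begin{aligned}
Q_h^*(z)&=(1-\gamma_h)h(z)+\gamma_h\min\{h(z),V_h^*(f(z))\},\\
V_h^*(x)&=\max_{\text{rows }R\text{ of }x}\ \min_{z\in R}Q_h^*(z).
\end{aligned}
\end{equation}
\end{definition}

The right side of (\ref{eq:safe}) defines a monotone $\gamma_h$-contraction $T_h$, which preserves the lower bound $\min_xh(x)$. Hence
\begin{equation}
\label{eq:range}
\min_{x\in\X} h(x)\leq Q_h^*(z)\leq h(z).
\end{equation}
The next proposition makes precise the assumption in \cite{li2023} that $\gamma_h$ is close enough to $1$.

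\begin{proposition}
\label{prop:sign}
For every $\gamma_h$, $\tau(z)=\infty$ implies $Q_h^*(z)\geq0$. Let $h_+\geq0$ be an upper bound on $h$, and let $h_->0$ be such that all negative values of $h$ are at most $-h_-$. If
\begin{equation}
\label{eq:close}
\gamma_h^{|\X|}>h_+/(h_++h_-),
\end{equation}
then the converse also holds, and $S_{\rm r}^*=\{x:V_h^*(x)\geq0\}$.
\end{proposition}

\begin{proof}
If $\tau(z)=\infty$, then $h(z)\geq0$ and $f(z)$ has a row on which $\tau=\infty$. So $T_h$ preserves nonnegativity on $\{\tau=\infty\}$, which gives the first claim. Induction on $t$ gives $Q_h^*\leq h_+-\gamma_h^t(h_++h_-)$ on $D_t$. The set of states whose rows all meet $D_{t-1}$ grows strictly until it stabilizes, so every finite value of $\tau$ is at most $|\X|$. The converse now follows from (\ref{eq:close}).
\end{proof}

When $h$ takes positive values, (\ref{eq:close}) asks for an effective horizon $1/(1-\gamma_h)$ of order $|\X|$. This is why we need a sample bound that does not depend on $\gamma_h$.

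\subsection{Problem Formulation}

\begin{definition}[realizability]
A function $Q$ on triples is \emph{realizable} by features $\phi:\Z\to\mathbb{R}^d$ if $Q(z)=\langle\phi(z),\theta^*\rangle$ for some $\theta^*\in\mathbb{R}^d$ and all $z$ in its domain.
\end{definition}

\begin{definition}[queries]
An algorithm knows $\X,\U,\A,h,r,\phi$ and the discount factors. It knows neither $f$ nor $\theta^*$. A \emph{query} names any triple $z$ and returns $f(z)$. An algorithm is \emph{local} if it only queries triples at a given initial state $x_0$ or at states returned by earlier queries.
\end{definition}

The problem is to find $Q_h^*$ with few queries, given that it is realizable. We assume nothing about the dynamics, the values of other policies, or the norms of $\phi$ and $\theta^*$. A query does not return the value $Q_h^*(z)$, which may depend on exponentially many other transitions.

\subsection{Safety Level Iteration}

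Equation (\ref{eq:safe}) has a property that (\ref{eq:perf}) lacks: if $Q_h^*(z)<h(z)$, then $V_h^*(f(z))<Q_h^*(z)$. Values can therefore be computed in increasing order. Doing so requires the predecessors of the states already processed, and a simulator only reports successors. We avoid the search for predecessors by certifying, without a query, that a triple cannot be the next one in the order.

Regard $q_z(\theta)=\langle\phi(z),\theta\rangle$ as a polynomial in $\theta$. The algorithm maintains a level $s$ and a linear space $\PP$ of polynomials of degree at most $K+1$.

\begin{definition}[status of triples and states]
\label{def:status}
\hfill
\begin{enumerate}
\item A triple $z$ is \emph{known}, with value $c$, if $q_z-c\in\PP$ for a constant $c$. It is \emph{closed} if it is known with value at most $s$. All other triples are \emph{open}.
\item A state $y$ is \emph{low} if each of its rows contains a closed triple. In that case $\widehat V(y)$ is the maximum over its rows of the least closed value in the row.
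\item For a triple $z$ and a state $y$ that is not low, let
\begin{equation}
\label{eq:P}
P_{z,y}=\big(h(z)-q_z\big)\prod_{z'}\big((1-\gamma_h)h(z)+\gamma_hq_{z'}-q_z\big),
\end{equation}
where $z'$ ranges over the open triples at $y$.
\item An unknown triple $z$ is \emph{excused} if $P_{z,y}\in\PP$ for some state $y$ that is not low.
\end{enumerate}
\end{definition}

The state $y$ that excuses $z$ need not be its true successor, so this test needs no query. The procedure is given in Algorithm \ref{alg:sli}, where adding a polynomial means replacing $\PP$ by the span of $\PP$ and that polynomial.

\begin{algorithm}
\caption{Safety Level Iteration}
\label{alg:sli}
\KwIn{features $\phi$, constraint function $h$, discount factor $\gamma_h$.}
$\PP\leftarrow\{0\}$, $s\leftarrow\min_xh(x)$.

\While{some triple is unknown}{
\uIf{an unknown $z$ has $h(z)\leq s$}{
(boundary step)

Add $q_z-h(z)$.
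}
\uElseIf{an unknown $z$ is not excused}{
(query step)

Query $y=f(z)$.

If $y$ is low, add $q_z-(1-\gamma_h)h(z)-\gamma_h\min\{h(z),\widehat V(y)\}$.

Otherwise add $P_{z,y}$.
}
\Else{
(level step)

Replace $s$ by the least number $s^+>s$ that is a value of $h$ or of a known triple.
}
}
Return the values of all triples.
\end{algorithm}

\begin{theorem}[sample complexity of safety level iteration]
\label{thm:main}
Suppose that $Q_h^*$ is realizable with $d$ features, and let $M=\binom{d+K+1}{K+1}$. For every finite $\X$ and every $\gamma_h\in(0,1)$, Algorithm \ref{alg:sli} returns $Q_h^*$ exactly after fewer than $M$ queries. It performs $\mathrm{poly}(|\Z|,M)$ arithmetic operations. Under (\ref{eq:close}), its output determines $S_{\rm r}^*$ and $U_{\rm s}^*$.
\end{theorem}

\begin{proof}
We show that two properties hold throughout:
\begin{enumerate}
\item[(a)] every polynomial in $\PP$ vanishes at $\theta^*$;
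\item[(b)] every unknown triple $z$ has $Q_h^*(z)\geq s$.
\end{enumerate}
They hold initially by (\ref{eq:range}). By (a), the value of a known triple is its true value. Hence $Q_h^*\leq s$ on closed triples and $Q_h^*\geq s$ on open ones. Adding a polynomial cannot break (b), and a level step cannot break (a).

In a boundary step we have $s\leq Q_h^*(z)\leq h(z)\leq s$. So the added polynomial vanishes at $\theta^*$.

Consider a query step. If $y$ is low, the minimum of $Q_h^*$ on each row of $y$ is attained at a closed triple. Then $\widehat V(y)=V_h^*(y)$, and the added polynomial vanishes at $\theta^*$ by (\ref{eq:safe}). If $y$ is not low, it has a row consisting of open triples. Such rows have minimum at least $s$, and all other rows have minimum at most $s$. Therefore $V_h^*(y)=Q_h^*(z')$ for an open triple $z'$ at $y$. By (\ref{eq:safe}), $Q_h^*(z)$ equals either $h(z)$ or $(1-\gamma_h)h(z)+\gamma_hQ_h^*(z')$. One factor of (\ref{eq:P}) thus vanishes at $\theta^*$.

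Consider a level step. Every unknown triple has $h(z)>s$, so $s^+$ exists and $h(z)\geq s^+$ for all of them. Let $z$ be an unknown triple with the least true value $v=Q_h^*(z)$, and suppose that $v<s^+$. Every open triple $z'$ has $Q_h^*(z')\geq v$. If $z'$ is unknown, this follows from the choice of $z$. If $z'$ is known, its value is at least $s^+$. At $\theta^*$, the factors of (\ref{eq:P}) are therefore $h(z)-v>0$ and
\begin{equation*}
(1-\gamma_h)\big(h(z)-v\big)+\gamma_h\big(Q_h^*(z')-v\big)>0.
\end{equation*}
Thus $P_{z,y}(\theta^*)>0$ for \emph{every} state $y$ that is not low. By (a), $z$ is not excused, which contradicts the condition for a level step. Hence $v\geq s^+$, and (b) is preserved.

Each added polynomial lies outside the current space $\PP$. For the affine ones this is because $z$ is unknown, and for $P_{z,y}$ it is because $z$ is not excused. The polynomials of degree at most $K+1$ form a space of dimension $M$, and $1\notin\PP$ by (a). So there are fewer than $M$ boundary and query steps. The levels are distinct values of $h$ or $Q_h^*$, so there are at most $|\X|+|\Z|$ level steps. The algorithm therefore stops, and its output is correct by (a). Each step solves at most $|\Z|(|\X|+1)$ linear systems of size $O(M)$. The last claim follows from Proposition \ref{prop:sign}.
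\end{proof}

\begin{remark}
The discount $\gamma_h$ was introduced to obtain a contraction, but it is also what makes learning possible. Take one control and two disturbances, both of which advance along a cycle of $N$ states with $h=0$. Possibly one hidden triple leads instead to an absorbing state with $h=-1$. The undiscounted safety value is constant on the cycle, so two features realize it. Deciding whether the cycle is safe still takes $\Omega(N)$ queries.
\end{remark}

The same algorithm handles the task when the objective is to reach a goal as fast as possible.

\begin{theorem}[dual robustness for goal-reaching tasks]
\label{thm:dual}
Let $r(x,u,a)=(1-\gamma)\mathbf{1}[x\in G]$, where the dynamics never leaves the goal set $G$. Suppose that (\ref{eq:close}) holds, and that $Q_h^*$ and the solution $Q^*$ of (\ref{eq:perf}) are each realizable with $d$ features. Then fewer than $2M$ queries determine both. In particular, they determine a policy that is persistently safe on all of $S_{\rm r}^*$ and has the best worst-case return among such policies.
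\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives $Q_h^*$, $S_{\rm r}^*$ and $U_{\rm s}^*$. Restrict the game to $S_{\rm r}^*$ and the admissible controls. There $0\leq Q^*\leq1$, with $Q^*=1$ at goal states. Moreover,
\begin{equation*}
-V^*(x)=\max_{\mu:U_{\rm s}^*(x)\to\A}\ \min_{u\in U_{\rm s}^*(x)}\big(-Q^*(x,u,\mu(u))\big).
\end{equation*}
So $-Q^*$ solves (\ref{eq:safe}) with discount $\gamma$ and constraint function $-\mathbf{1}[x\in G]$, if the rows of $x$ are taken to be the sets $\{(x,u,\mu(u)):u\in U_{\rm s}^*(x)\}$. The proof of Theorem \ref{thm:main} only uses that rows are known nonempty sets of triples at $x$. A second run of Algorithm \ref{alg:sli} therefore returns $-Q^*$. A maximizing control in (\ref{eq:perf}) gives the policy.
\end{proof}

\section{Approximate Safety Level Iteration}

Theorem \ref{thm:main} uses exact realizability. In this section we allow an approximation error when the constraint function is binary, $h(x)\in\{0,-1\}$. Every constraint set can be described in this way. Equation (\ref{eq:safe}) then gives $Q_h^*(z)=-\gamma_h^{\tau(z)}$, with $\gamma_h^\infty=0$. We replace the test $P\in\PP$ by an ellipsoidal test, and count queries by the usual determinant argument \cite{abbasi2011}.

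\begin{theorem}[learning under approximation error]
\label{thm:approx}
Let $h$ be binary, let $T\geq1$ and $B\geq1$, and put
\begin{align*}
\Delta&=(1-\gamma_h)\gamma_h^T,\\
N_0&=(d+1)^K\big(10+4K\log_2(4B/\Delta)\big).
\end{align*}
Suppose that $\|\phi(z)\|_2\leq1$, $\|\theta^*\|_2\leq B$, and for all $z$
\begin{equation*}
|Q_h^*(z)-\langle\phi(z),\theta^*\rangle|\leq\varepsilon:=\frac{\Delta^K}{K2^{K+2}\sqrt{N_0}}.
\end{equation*}
Then an algorithm that knows $B$ computes $D_0,\dots,D_T$ exactly with at most $N_0$ queries.
\end{theorem}

\begin{proof}
The set $D_0$ is given by $h$. Suppose that $D_{t-1}$ has been computed, where $t\leq T$. Call a state low if all its rows meet $D_{t-1}$. By (\ref{eq:D}), a triple $z\notin D_{t-1}$ belongs to $D_t$ exactly when $f(z)$ is low. For such a triple, a state $y$ and a function $Q$, define
\begin{equation*}
E_{z,y}(Q)=
\begin{cases}
Q(z)+\gamma_h^t,& y\text{ low},\\
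\prod_{z'}\big(\gamma_hQ(z')-Q(z)\big),&\text{otherwise},
\end{cases}
\end{equation*}
where $z'$ ranges over the triples at $y$ outside $D_{t-1}$.

We have $E_{z,f(z)}(Q_h^*)=0$. Indeed, if $f(z)$ is low then $\tau(z)=t$, and otherwise $\tau(z)=1+\tau(z')$ for one of the $z'$ in the product. On the other hand,
\begin{equation}
\label{eq:gap}
E_{z,y}(Q_h^*)\geq\Delta^K\quad\text{if exactly one of }y,f(z)\text{ is low}.
\end{equation}
If only $f(z)$ is low, each factor is at least $\gamma_h^t-\gamma_h^{t+1}\geq\Delta$. If only $y$ is low, then $\tau(z)\geq t+1$, and the single factor obeys the same bound.

Substitute $Q=\langle\phi,\theta\rangle$ and pad with factors equal to $1$. Then $E_{z,y}$ becomes a product of $K$ linear forms in $(\theta,1)$, each of norm at most $2$. So it equals $\langle p_{z,y},(\theta,1)^{\otimes K}\rangle$ for a vector $p_{z,y}$ of dimension $M_0=(d+1)^K$ and norm at most $2^K$. Put $\Theta=(\theta^*,1)^{\otimes K}$, so that $\|\Theta\|_2\leq(2B)^K$. Each factor of $E_{z,y}(Q_h^*)$ lies in $[-1,1]$ and is approximated within $2\varepsilon\leq1$. Hence
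\begin{equation}
\label{eq:err}
|\langle p_{z,y},\Theta\rangle-E_{z,y}(Q_h^*)|\leq\varepsilon':=K2^K\varepsilon.
\end{equation}

The algorithm keeps one matrix $\Lambda$ through all stages. Initially $\Lambda=\lambda I$, with $\lambda=(\Delta/(2B))^{2K}/16$. For each $z\notin D_{t-1}$, it looks for a state $y$ with $p_{z,y}^\top\Lambda^{-1}p_{z,y}\leq1$. If there is none, it queries $y=f(z)$ and adds $p_{z,y}p_{z,y}^\top$ to $\Lambda$. In both cases it puts $z$ in $D_t$ exactly when $y$ is low.

Each query at least doubles $\det\Lambda$. After $N$ queries, bounding the determinant by the trace gives $2^{N/M_0}\leq1+\rho N/M_0$, where $\rho=4^K/\lambda\geq16$. This fails if $N/M_0>2\log_2(2\rho)$. Hence $N\leq2M_0\log_2(2\rho)=N_0$.

By (\ref{eq:err}), every added vector $p$ has $|\langle p,\Theta\rangle|\leq\varepsilon'$. If $y$ passes the test, the Cauchy--Schwarz inequality gives
\begin{align*}
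|E_{z,y}(Q_h^*)|&\leq\varepsilon'+\sqrt{\Theta^\top\Lambda\Theta}\\
&\leq\varepsilon'+\Delta^K/4+\sqrt{N_0}\,\varepsilon'<\Delta^K.
\end{align*}
By (\ref{eq:gap}), $y$ is low exactly when $f(z)$ is low. So $D_t$ is computed correctly, which completes the induction.
\end{proof}

\begin{remark}
For $\gamma_h=1-1/(T+1)$ we have $\Delta\geq1/(e(T+1))$. With $K$ fixed, the algorithm then uses $O(d^K\log(2BT))$ queries and tolerates an inverse polynomial error. Choosing at time $t$ a row disjoint from $D_{T-t}$ keeps the system safe through time $T$, from every state where this is possible.
\end{remark}

\section{Lower Bounds}

In this section we show that the performance critic admits no analogue of Theorem \ref{thm:main}, and we establish the limits of that theorem. All the hard games are built from one family of trees. Constants are not optimized.

\subsection{Max-Min Trees}

We start from a standard expander code \cite{sipser1996}, and include the short existence proof. Let $\alpha=2^{-50}$, let $n$ be even, and write $[n]=\{1,\dots,n\}$.

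\begin{proposition}
\label{prop:checks}
There are $n/2$ lists of $64$ elements of $[n]$, called checks, with the following property. If $J'\subseteq J\subseteq[n]$ and $0<|J|\leq\min\{\alpha n,8|J'|\}$, then some check has exactly one entry in $J$, and that entry is in $J'$.
\end{proposition}

\begin{proof}
Place $32$ copies of each element in the $32n$ slots uniformly at random. Fix $J$ of size $j\leq\alpha n$ and place its copies one at a time. Each copy lands in a check already hit with conditional probability at most $128j/n$. So at least $2j$ such repeats occur with probability at most $2^{32j}(128j/n)^{2j}$. The sum over all $J$ is at most $\sum_{j\geq1}(e2^{46}\alpha)^j<1$.

Hence some placement has fewer than $2|J|$ repeats for every such $J$. Then fewer than $4|J|$ copies of elements of $J$ share a check with another such copy. Since $J'$ has at least $4|J|$ copies, one of them does not.
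\end{proof}

Let $\mathcal{C}\subseteq\{\pm1\}^n$ be the set of vectors whose product over each check is $1$. It is a group defined by $n/2$ parity equations. So there is a set $I$ of $n/2$ coordinates that are independent and uniform for a uniform element of $\mathcal{C}$. Fix a two-to-one map $\iota:[n]\to I$. The hidden parameter of our games is a uniform pair $\omega=(\xi,\xi')\in\mathcal{C}^2$. All probabilities below refer to $\omega$.

Let $\mathcal{B}$ consist of the functions $\pm\xi_j$, $\pm\xi_j'$, $\pm\xi_j\xi'_{\iota(j)}$ and $\pm\xi'_j\xi_{\iota(j)}$ of $\omega$. For each slot of each check, list the other $63$ entries, and take the products of $\xi$ and of $\xi'$ over all prefixes of that list. Let $\F$ be the span of these products, $\mathcal{B}$ and the constants. Then $\dim\F\leq4036n+1$.

\begin{definition}[max-min trees]
A \emph{max-min tree} is a finite rooted tree in which each inner node $v$ has children $v_{ua}$, $(u,a)\in\U\times\A$, and each node has a label $Y_v\in\F$. The \emph{error} of an inner node is
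\begin{equation*}
\Pr\big[Y_v\neq\max_u\min_aY_{v_{ua}}\big].
\end{equation*}
Each leaf either has a constant label or is a \emph{switch} $(c,b)$, with $c\in[-1,1]$ and $b\in\mathcal{B}$. The label of a switch equals a number $S^+$ when $b=1$ and a number $S^-$ when $b=-1$.
\end{definition}

The next proposition expresses a function of amplitude $1$ through switches of amplitude $1/4$, with an exponentially small error at each node. The players descend through Boolean identities, as in the games of Karchmer and Wigderson \cite{kw1990}. Expansion forces the weight to spread out whatever they choose, a phenomenon related to the adversarial random walks of \cite{doron2023}.

\begin{proposition}
\label{prop:tree}
Let $n\geq512/\alpha$ and $|\U|=|\A|=2$. For every $b\in\mathcal{B}$ there is a max-min tree $\mathcal{T}_b$ of depth at most $4n$ with the following properties.
\begin{enumerate}
\item The root has label $b$ and error zero. All labels other than those of switches take values in $[-1,1]$.
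\item An inner node has error zero unless it has a switch $(c,b')$ as a child. In that case its error is at most $\delta_0=2e^{-\alpha n/2048}$ for any choice of
\begin{equation}
\label{eq:switch}
S^-\leq c-\tfrac14,\qquad S^+\geq\min\{1,c+\tfrac14\}.
\end{equation}
\item Each matrix $(Y_{v_{ua}}(\omega))_{u,a}$ has a pure saddle point.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g,g'$ be $\pm1$-valued, with $g,g',gg'\in\F$. We have
\begin{align*}
gg'&=\max_{u=\pm1}\min\{ug,ug'\},\\
\min\{ug,ug'\}&=(ug+ug'+gg'-1)/2\in\F.
\end{align*}
Consider a label $Y+wgg'$ with $Y\in\F$ and $w\geq0$. A move of the protagonist turns it into $Y+w\min\{ug,ug'\}$. A move of the adversary then turns it into $Y+wug$ or $Y+wug'$. In each move the other player's action is ignored, and the error is zero. We call these two moves a \emph{product gate}.

After at most one product gate, the root label $b$ becomes a signed coordinate. By symmetry, take it to be $\pm\xi_j$. We continue in three phases.

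\emph{Spreading.} The label has the form $\sum_jc_j\xi_j$ with $\sum_j|c_j|\leq1$. Let $\Phi=\sum_jc_j^2$. We repeat the following step while $\Phi>8/(\alpha n)$.

Let $\nu(t)$ count the indices with $|c_j|\geq t$, and let $s>0$ maximize $s^3\nu(s)$. Since $t\nu(t)\leq1$ and $t^3\nu(t)\leq s^3\nu(s)\leq s^2$ for all $t>0$,
\begin{equation*}
\Phi=\int_0^\infty2t\nu(t)\,dt\leq2s+\int_s^\infty\frac{2s^2}{t^2}\,dt=4s.
\end{equation*}
Put $J'=\{j:|c_j|\geq s\}$ and $J=\{j:|c_j|\geq s/2\}$. The choice of $s$ gives $|J|\leq8|J'|$. Also $|J|\leq2/s\leq8/\Phi<\alpha n$. By Proposition \ref{prop:checks}, some $\xi_j$ with $j\in J'$ is the product of the other $63$ entries of a check, all of which are outside $J$.

Split off a part of weight $s/4$ from the term $c_j\xi_j$, and write it as this product. At most $62$ product gates, each separating the last factor, turn that part into $\pm(s/4)\xi_i$ with $i\notin J$. On every branch, $|c_j|$ falls by $s/4$ and $|c_i|$ rises by at most $s/4$. So $\sum_j|c_j|$ does not grow, and $\Phi$ falls by at least
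\begin{equation*}
\frac{7s^2}{16}-\frac{5s^2}{16}=\frac{s^2}{8}\geq\frac{\Phi^2}{128}.
\end{equation*}
Thus $1/\Phi$ grows by at least $1/128$, and the phase ends within $16\alpha n$ steps.

\emph{Masking.} For each $j$, apply a product gate to the term $c_j\xi_j$, using $\xi_j=\xi'_{\iota(j)}\cdot\xi_j\xi'_{\iota(j)}$. The label becomes $\sum_jw_jb_j$ with $w_j=|c_j|$. Here $b_j\in\mathcal{B}$ is $\xi'_{\iota(j)}$ times a sign that depends only on $\xi$. Let $R_j=\sum_{i>j}w_ib_i$. Given $\xi$, this is a weighted sum of independent uniform signs, whose squared weights add up to at most $2\Phi$. Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeff}
\Pr[|R_j|>1/8]\leq2e^{-1/(256\Phi)}\leq\delta_0.
\end{equation}
In addition, $w_j\leq\sqrt\Phi\leq1/8$.

\emph{Elimination.} For $j=1,\dots,n$, the label is $c+w_jb_j+R_j$, where $c$ is a constant that is initially $0$. Put $Y^\pm=c\pm w_j+R_j$, and give the node the matrix of children
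\begin{equation}
\label{eq:median}
\begin{pmatrix}Y^-&Y^-\\Y^+&\text{switch }(c,b_j)\end{pmatrix}.
\end{equation}
Continue at the children labeled $Y^\pm$. After the last term they are constant leaves. Throughout this phase,
\begin{equation}
\label{eq:mass}
|c|+\textstyle\sum_{i\geq j}w_i\leq1.
\end{equation}
If $S^-\leq Y^-$ and $Y^+\leq S^+$, the max-min value of (\ref{eq:median}) is $Y^+$ for $b_j=1$ and $Y^-$ for $b_j=-1$. It then equals the label of the node. Under (\ref{eq:switch}), both inequalities hold whenever $|R_j|\leq1/8$. So (\ref{eq:hoeff}) proves the second claim.

Every label other than a switch is a combination of $\pm1$-valued functions with total weight at most $1$. The root belongs to a product gate, and the depth is at most $2+124\cdot16\alpha n+2n+n\leq4n$. Finally, each matrix has identical rows or a constant row, and such a $2\times2$ matrix has a pure saddle point.
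\end{proof}

\subsection{Hard Games}

We turn trees into games by a construction that serves both critics. Let $\Gamma_z(y)$ denote $r(z)+\gamma y$ for performance, and $(1-\gamma_h)h(z)+\gamma_h\min\{h(z),y\}$ for safety. In the performance case we set $h\equiv0$, so that all controls are admissible. For a number $y$, let $\bot_y$ be an absorbing state of value $y$. It has reward $(1-\gamma)y$ in the performance case, and $h=y$ in the safety case.

\begin{definition}[nominal games]
A \emph{nominal game} is a finite game with dynamics $f_0$ independent of $\omega$, together with numbers $W_\omega(x)$, where $W_\omega(\bot_y)=y$. Put $Q_\omega(z)=\Gamma_z(W_\omega(f_0(z)))$. A state $x$ is \emph{bad} for $\omega$ if $W_\omega(x)\neq\max_u\min_aQ_\omega(x,u,a)$.
\end{definition}

\begin{proposition}
\label{prop:patch}
Suppose that $\omega\mapsto Q_\omega(z)$ is in $\F$ for every $z$, and that each state is bad with probability at most $\delta$. Suppose that a state $x_0$ is never bad and has $W_\omega(x_0)=\xi_{i_0}$, where $i_0\in I$. Then there are finite games, indexed by $\omega$ and differing only in their dynamics, with the following properties. Their optimal critics are realizable by the same $\dim\F$ features. The optimal value of $x_0$ is $\xi_{i_0}$. An algorithm with $N$ queries finds this value with probability at most $1/2+N\delta$.
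\end{proposition}

\begin{proof}
Add the states $\bot_y$ for all values $y$ taken by $W$. Set $f_\omega(z)=f_0(z)$, unless $x'=f_0(z)$ is bad for $\omega$, in which case set $f_\omega(z)=\bot_{W_\omega(x')}$. In both cases, the max-min value of $Q_\omega$ at $f_\omega(z)$ is $W_\omega(f_0(z))$. So $Q_\omega$ solves the Bellman equation for $f_\omega$, and it is the optimal critic by uniqueness. Fix a basis of $\F$, and let $\phi(z)$ be the coordinate vector of $\omega\mapsto Q_\omega(z)$. The values of the basis functions at $\omega$ form the parameter $\theta^*$.

Fix the random choices of the algorithm and run it on $f_0$ for at most $N$ queries. Its queries and output do not depend on $\omega$, so the output equals $\xi_{i_0}$ with probability at most $1/2$. The run on $f_\omega$ is the same unless one of the returned states is bad, which has probability at most $N\delta$.
\end{proof}

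For safety we use the following nominal states. Suppose that all switches have $S^-<S^+\leq1$. A state is a tuple $(v,\ell,\sigma)$, where $v$ is an inner node of some tree, at depth $t$, and $\sigma>0$. We set
\begin{equation}
\label{eq:W}
h(v,\ell,\sigma)=\ell,\qquad W_\omega(v,\ell,\sigma)=\ell-\sigma\gamma_h^{-t}(1-Y_v).
\end{equation}
The initial state $x_0$ is the root of $\mathcal{T}_{\xi_{i_0}}$ with $\ell=\sigma=1$, and we keep the states reachable from it. The nominal successor under $(u,a)$ depends on the child $v_{ua}$.
\begin{itemize}
\item For an inner child, it is $(v_{ua},\ell,\sigma)$.
\item For a constant leaf $c$, it is $\bot_y$ with $y=\ell-\sigma\gamma_h^{-t-1}(1-c)$.
\item For a switch $(c,b)$, it is the root of $\mathcal{T}_b$ with
\begin{equation}
\label{eq:next}
\begin{aligned}
\ell'&=\ell-\sigma\gamma_h^{-t-1}(1-S^+),\\
\sigma'&=\sigma\gamma_h^{-t-1}(S^+-S^-)/2.
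\end{aligned}
\end{equation}
\end{itemize}
In each case the successor has $W_\omega=\ell-\sigma\gamma_h^{-t-1}(1-Y_{v_{ua}})\leq\ell$. It follows that
\begin{equation}
\label{eq:Q}
Q_\omega((v,\ell,\sigma),u,a)=\ell-\sigma\gamma_h^{-t}(1-Y_{v_{ua}}).
\end{equation}
This function of $\omega$ lies in $\F$, and the probability that the state is bad equals the error of $v$.

In the resulting games, $x_0\in S_{\rm r}^*$ exactly when $\xi_{i_0}=1$. Indeed, $h\leq1$, so $Q_h^*(z)=1$ forces $h(z)=1$ and $V_h^*(f(z))=1$. The set $\{V_h^*=1\}$ is therefore safe and robustly invariant. A state with negative value is outside $S_{\rm r}^*$ by Proposition \ref{prop:sign}.

\subsection{Results}

In the following theorems, $d$ exceeds an absolute constant. Algorithms may be randomized and must succeed with probability at least $2/3$. In the proofs, $n$ is the largest even integer with $5000n\leq d$, and unused features are set to zero.

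\begin{theorem}[hardness of performance robustness]
\label{thm:perf}
Let $\gamma\in[1-1/d,1)$. Consider finite games with $|\U|=|\A|=2$ and $|r|\leq2$, in which $Q^*$ is realizable with $d$ features. Deciding whether $V^*(x_0)=1$ or $V^*(x_0)=-1$ requires $2^{\Omega(d)}$ queries. This holds both for (\ref{eq:perf}) and for simultaneous moves with mixed strategies.
\end{theorem}

\begin{proof}
We have $\gamma^{4n}\geq1/2$. The nonabsorbing states are the inner nodes of the trees $\mathcal{T}_b$, with $x_0$ the root of $\mathcal{T}_{\xi_{i_0}}$. A node $v$ at depth $t$ has $W_\omega(v)=\gamma^{-t}Y_v$. A move to an inner child has reward zero and leads to that child. A move to a constant leaf $c$ has reward zero and leads to $\bot_{\gamma^{-t-1}c}$.

A switch $(c,b)$ at depth $t+1$ gets the values $S^\pm=c\pm\gamma^{t+1}$, which satisfy (\ref{eq:switch}). The move to it has reward $\gamma^{-t}c$ and leads to the root of $\mathcal{T}_b$. In all three cases, $Q_\omega(v,u,a)=\gamma^{-t}Y_{v_{ua}}$. Proposition \ref{prop:patch} applies with $\delta=\delta_0$ and gives $N\geq1/(6\delta_0)=2^{\Omega(d)}$. All stage matrices have pure saddle points, so $Q_\omega$ also solves the Bellman equation with mixed values.
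\end{proof}

The next theorem shows that Theorem \ref{thm:main} needs arbitrary resets. It also shows that Theorem \ref{thm:approx} cannot be replaced by a general error tolerance for $S_{\rm r}^*$ that covers all real-valued $h$.

\begin{theorem}[limits of safety learning]
\label{thm:local}
Let $\gamma_h\in[1-1/d,1)$ and $|\U|=|\A|=2$. Deciding whether $x_0\in S_{\rm r}^*$ in a finite game requires $2^{\Omega(d)}$ queries in each of the following cases.
\begin{enumerate}
\item $Q_h^*$ is realizable with $d$ features, and the algorithm is local.
\item The algorithm is unrestricted, and $Q_h^*$ is within $\varepsilon$ of a realizable function, for any given $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the states (\ref{eq:W}) with equality in (\ref{eq:switch}). Each is bad with probability at most $\delta_0$. To make the game finite, keep only the states within $L$ nominal steps of $x_0$. Call a transition \emph{cut} if its nominal successor was discarded.

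For the first claim, let $L$ be the query budget $N$. Treat discarded states as bad for every $\omega$, so that cut transitions are redirected as in Proposition \ref{prop:patch}. Then $Q_h^*=Q_\omega$. In the nominal run, a local algorithm only queries states within $N-1$ steps of $x_0$, so it meets no cut transition. The proof of Proposition \ref{prop:patch} gives $N\geq1/(6\delta_0)$.

For the second claim, send a cut transition from $(v,\ell,\sigma)$ to $\bot_\ell$ for every $\omega$, and redirect the other transitions as before. Every transition now agrees with fixed dynamics with probability at least $1-\delta_0$. So any algorithm needs $1/(6\delta_0)$ queries to find $\xi_{i_0}$.

The function (\ref{eq:Q}) satisfies (\ref{eq:safe}) except at cut transitions, where the residual is at most $5\sigma$. Since $\gamma_h^{4n}\geq1/2$, (\ref{eq:next}) gives $\sigma'\leq\sigma/2$. Hence $\sigma\leq2^{1-L/(4n)}$ at cut transitions. By contraction, $\|Q_h^*-Q_\omega\|_\infty\leq\varepsilon$ for large $L$. If $\xi_{i_0}=-1$, then $V_h^*(x_0)<0$, so $x_0\notin S_{\rm r}^*$. If $\xi_{i_0}=1$, choosing rows on which $Q_\omega=1$ keeps $h=1$ forever, so $x_0\in S_{\rm r}^*$.
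\end{proof}

\begin{remark}
The first claim applies to every method that collects its data by rollouts from $x_0$, however its safety adversary is trained. This includes the actor-critic method of \cite{li2023} when its episodes start at $x_0$. On the same games, Algorithm \ref{alg:sli} uses $O(d^5)$ queries.
\end{remark}

Finally, we show that the number of actions must appear in the exponent of Theorem \ref{thm:main}.

\begin{theorem}[optimality of the exponent]
\label{thm:tight}
Let $|\U|=2$, $|\A|=k$ with $2\leq k\leq d$, and $\gamma_h\in[1-d^{-2},1)$. Consider finite games in which $Q_h^*$ is realizable with $d$ features. The worst-case number of queries needed to find $Q_h^*$ is $(2d/k)^{\Theta(k)}$. For fixed $k$, it lies between $\Omega(d^k)$ and $O(d^{2k+1})$. The lower bounds also hold for deciding whether $x_0\in S_{\rm r}^*$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main}. For the lower bounds, let $k'=\min\{k,n/2\}$, and let $m\geq2$ be the largest power of two with $k'm\leq n$. Unused disturbances duplicate other ones.

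Choose $k'$ disjoint blocks of $\log_2m$ coordinates in $I$. Reading $\xi$ on these blocks gives independent uniform variables $y_1,\dots,y_{k'}\in\{0,\dots,m-1\}$. Enlarge $\F$ by the indicators $\mathbf{1}[y_i=j]$, so that still $\dim\F\leq5000n$. Enlarge $\mathcal{B}$ by the signs $e_{ij}=2\cdot\mathbf{1}[y_i=j]-1$. Each $e_{ij}$ is a minimum of $\log_2m$ signed coordinates. The partial minima are functions of $y_i$ and hence lie in $\F$. So error-free moves of the adversary reduce $e_{ij}$ to a signed coordinate, from which its tree continues as before.

We modify the elimination phase of every tree. On each branch, pause at the first elimination node with $c\leq-1/2$, if there is one. By (\ref{eq:mass}), its label $Y_0$ lies in $[-1,0]$ for every assignment of signs to the remaining terms. Put $\kappa=1/(8n)$, and insert nodes with labels
\begin{equation*}
Y=Y_0+\kappa\Big(p+\sum_{i=1}^{k'}\mathbf{1}[y_i<j_i]\Big),
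\end{equation*}
where the counters $p,j_1,\dots,j_{k'}$ start at zero. Disturbance $i$ leads to the label $Y+\kappa\mathbf{1}[y_i=j_i]$, whatever the control. This increments $j_i$. When $j_i$ reaches $m$, we reset it to zero and increment $p$, which does not change the label. The minimum over the children equals $Y$ unless $y_i=j_i$ for all $i$. So each inserted node has error $m^{-k'}$.

Stop when $p=4n$, which takes at most $4nm+n$ moves. The label is then $Y_0+1/2$ plus at most $n$ terms $\kappa(1+e_{ij})/2$. It lies in $[-1/2,5/8]$ for every assignment of signs to its terms. Resume elimination on all these terms. The modified trees have depth at most $3n^2$, and their labels other than switches remain in $[-1,1]$.

Give a switch at depth $t+1$ the values $S^+=1$ and $S^-=1-2\gamma_h^{t+1}$. Since $\gamma_h^{3n^2}\geq7/8$, we have $S^-\leq-3/4$. Before the pause, $c>-1/2$, so (\ref{eq:switch}) holds. After it, $S^-\leq Y^-\leq Y^+\leq S^+$ for every $\omega$, so elimination has no error.

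With these switch values, (\ref{eq:next}) gives $\ell'=\sigma'=1$. The nominal game (\ref{eq:W}) is therefore finite. Proposition \ref{prop:patch} applies and gives
\begin{equation*}
N\geq\tfrac16\min\{1/\delta_0,\ m^{k'}\}.
\end{equation*}
For fixed $k$ this is $\Omega(d^k)$. In general, $k'=\Omega(k)$ and $m\geq\max\{2,n/(2k)\}$, so $k'\log m=\Omega(k\log(2d/k))$. Also $\log(1/\delta_0)=\Omega(d)$, and $k\log(2d/k)=O(d)$. Hence $N\geq(2d/k)^{\Omega(k)}$.
\end{proof}

\section{Conclusion}

This paper shows that the two halves of dual robustness have different sample complexities. With a fixed number of actions and a realizable critic, the maximal robust invariant set can be learned exactly from polynomially many transitions, independently of the number of states and the horizon. Under the same assumption, worst-case performance requires exponentially many transitions, although goal-reaching tasks remain polynomial. The gain for safety comes from sampling in increasing order of safety value, and no method based on rollouts from the initial state can reproduce it.

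The results concern samples and deterministic dynamics. Safety level iteration still scans the feature table, so its running time grows with the number of states. Replacing this scan by an optimization oracle, and finding structure that removes the exponential dependence on the number of actions, remain open problems.

\end{document}
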